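# Multi-Target Search in Few Epochs: Exact Time Exponents for Rare Targets in Multi-fidelity Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle must label each point of a planar floor as target or empty, using noisy samples of an autoregressive multi-fidelity Gaussian process with squared exponential kernels. It pays for sampling and travel, and it may plan only $R$ times. We determine its optimal expected mission time, up to subpolynomial factors and one crossing of the floor, when the cost $N$ of an exhaustive sweep is large and both the target probability and the error tolerance are powers of $1/N$. We make mild assumptions on the noise and the length scales. If the tolerance is polynomially smaller than the target probability, errors are counted only outside a small margin around the threshold. The lower bound permits any use of altitude, while the matching algorithm stays at the lowest one. For scale-invariant fields and such small tolerances, the exponent is given by a discrete catenary, and for fixed $R\ge3$ every policy that eliminates regions and samples the rest on a preset lattice loses a power of $N$. We also give a three-altitude instance in which the EMTS algorithm of Wei, Tan and Srivastava spends time $N^{1-o(1)}$ before its first label, although two epochs can finish the search in expected time $N^{3/4+o(1)}$.

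## I. Introduction

When targets are rare, a search vehicle should avoid examining the whole floor closely. It can survey coarsely and then return to the promising places. The saving depends on how often it may replan and on how many targets it may miss, since some targets leave little trace at coarse scales. This paper computes the trade-off among time, accuracy and replanning.

Wei, Tan and Srivastava [1] model multi-target search with an autoregressive Gaussian process (GP) [2] that has one fidelity level per altitude. Their Expedited Multi-Target Search (EMTS) algorithm works in epochs. Each epoch is planned in advance, reduces the largest posterior standard deviation to $3/4$ of its value, and ends by eliminating regions. They bound the expected classification time of a location in terms of its gap to the threshold and the error tolerance. The floor size and the length scales are absorbed into the constant. With these restored, the bound is at least the cost of an exhaustive sweep, so it does not measure how much coarse information expedites the search.

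The task is a form of GP level set estimation. Sample complexity bounds for that problem appear in [3]–[5]. We take the accuracy margin from [3], and a tree of cells was used in [4]. These works do not treat travel together with rare targets and a fixed number of epochs. Multistage screening for sparse signals is studied in [6], and coarse-to-fine testing in [7]. Exponents that depend on the number of rounds are known for combinatorial search [8], local search [9] and GP optimization [10]. Our formula for a constant miss rate has the geometric-series form found in [9].

Our proofs borrow three further ideas. Describing a high point by its energy across scales is standard for continuous random energy models, where [11] finds the threshold for efficiently locating one high leaf. A power-law relation between search effort and failure probability is classical in sequential decoding [12]. Localized perturbations are the usual route to GP lower bounds [13]. We know of no earlier solution of the three-way trade-off studied here.

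Under assumptions (A1)–(A4) below, our contributions are as follows.

- We find the optimal time exponent for each fixed number of epochs and for unlimited replanning (Theorem 7). The number of altitudes may be fixed or growing.
- We attain this exponent at a single altitude, by letting the sampling resolution vary with the local evidence. Thus additional altitudes do not improve the exponent.
- We evaluate the exponent for scale-invariant fields (Theorem 8), and give conditions under which lattice-based elimination and EMTS are polynomially slower (Theorem 9 and Proposition 10).

Section II formulates the problem. Section III gives the algorithm, and Section IV gives examples. Section V contains the proofs, and Section VI concludes.

## II. Problem Description

### A. Multi-fidelity Sensing Model

We use the Gaussian model of [1], centered and scaled to unit variance. The floor is $D=[0,L]^2$ with $L\ge1$. Let $h^1,\dots,h^M$ be independent centered GPs with covariances

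$$v_m^2\exp\left(-\frac{\|x-x'\|^2}{2l_m^2}\right),\qquad L\ge l_1>\dots>l_M,\qquad \sum_m v_m^2=1 .$$

A sample at $x\in D$ with fidelity $m$ returns $h^1(x)+\dots+h^m(x)$ plus independent centered Gaussian noise of variance $s_m^2$. Fidelity $M$ is the lowest altitude. The score function is $f=\sum_m h^m$, and $x$ is a target location if $f(x)\ge\theta$.

A sample takes unit time. The vehicle starts at a corner of $D$ and moves at unit speed. Changes of altitude are free, which only strengthens our lower bounds.

### B. Objective of the Search Algorithm

An *epoch* is a finite list of sampling points and fidelities, chosen using private randomness and the observations of earlier epochs. A policy runs at most $R$ epochs and labels every location. The case $R=\infty$ allows replanning after every sample.

Fix a margin $\Delta\in[0,1]$. An *error* occurs at $x$ if it is labelled empty while $f(x)\ge\theta+\Delta$, or labelled target while $f(x)<\theta-\Delta$. A policy is *admissible* if the error probability at each $x$ is at most $\delta$. Probabilities and expectations include the prior. For $\Delta=0$ this is the accuracy requirement of [1].

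Let $T$ be the total sampling and travel time. Let $T_R$ be the infimum of $\mathbb E T$ over admissible policies with at most $R$ epochs.

### C. The Rare-Target Regime

Sweeping the floor at resolution $\rho\le L$ takes time of order

$$S(\rho)=L^2/\min(\rho,\rho^2).$$

Put $N=S(l_M)$, and define $\rho(t)$ by $S(\rho(t))=N^t$. Then

$$\rho(t')\le N^{-(t'-t)/2}\rho(t)\qquad\text{for } t\le t'. \tag{1}$$

The *depth* of level $m$ is $d_m=\log_N S(l_m)$. Let $V_N$ be the probability measure with mass $v_m^2$ at $d_m$, and let $p=\mathbb P(f(x)\ge\theta+\Delta)$. We consider any sequence of instances with $N\to\infty$ that satisfies the following.

- **(A1)** $\log_N L\to c$, and $V_N$ converges weakly to a measure $V$ whose support contains $1$.
- **(A2)** $\theta=\sqrt{(2a+o(1))\ln N}$ with $a>0$, so that $p=N^{-a+o(1)}$. Also $\delta=N^{-b+o(1)}$ and $\delta\le p/2$, so that $b\ge a$.
- **(A3)** If $b>a$, then $\Delta\ge N^{-o(1)}$. If $b=a$, then $\Delta=0$ is allowed.
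- **(A4)** $M\le N$, every $s_m\ge1/N$, and $s_M\le N^{o(1)}$.

The *profile* $V$ is supported in $[c,1]$. The limits in (A1) always exist along a subsequence. The support condition says that the finest scales are not negligible.

### D. The Search Exponent

For finite $R$, take depths $c=t_0\le t_1\le\dots\le t_R=1$. Put $w_r=V([t_{r-1},t_r))$ for $r<R$, and $w_R=V([t_{R-1},1])$. An *$R$-pattern* consists of such depths and numbers $\lambda_r\ge0$ with

$$\sum_{r}\lambda_rw_r=1,\qquad E_R\le b,\qquad\text{where } E_r=a\sum_{j\le r}\lambda_j^2w_j .$$

Define

$$\tau_R=\sup_{R\text{-patterns}}\ \min_{1\le r\le R}\,(t_r-E_{r-1}). \tag{2}$$

Informally, a pattern describes a target that receives the share $\lambda_rw_r$ of its height from the $r$th block of levels. Since $E_R\le b$, such targets are too common to ignore. A fraction $N^{-E_{r-1}}$ of the floor resembles them down to depth $t_{r-1}$, and sweeping that part to depth $t_r$ costs $N^{t_r-E_{r-1}}$.

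Clearly $\tau_R\le1$. Taking $t_1=\dots=t_{R-1}=c$ and $\lambda\equiv1$ gives $\tau_R\ge c$.

For unlimited replanning, write $W=V([c,t))$ and define

$$I(t)=\Big(\sqrt{aW}-\sqrt{(b-a)(1-W)}\Big)_+^2,\qquad \tau_\infty=\sup_{c\le t\le1}\,(t-I(t)). \tag{3}$$

The number $I(t)$ is the least $E_1$ among 2-patterns with $t_1=t$. Indeed, for $0<W<1$ the constraint $E_2\le b$ reads $(1-\lambda_1)^2W/(1-W)\le b/a-1$. The cases $W=0,1$ are immediate.

In any $R$-pattern, we may replace $\lambda$ by its weighted average on each side of $t_r$ and obtain a 2-pattern. By convexity,

$$E_r\ge I(t_r)\qquad(1\le r<R). \tag{4}$$

This inequality is strict if $\lambda$ takes two values on blocks $j\le r$ of positive weight.

## III. Graded Refinement Search Algorithm

Graded Refinement Search (GRS) has parameters $\tau>c$ and $\eta\in(0,1)$. It runs a finite number $R$ of epochs and samples only at fidelity $M$.

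### A. Cells and Scores

Choose $c=q_0<q_1<\dots<q_K$ with steps at most $\eta$ and $q_{K-1}\le1<q_K$, such that no $q_k$ with $k\ge1$ is an atom of $V$. Put

$$\omega_k=V([q_{k-1},q_k))+\eta/K,\qquad n=\lceil N^\eta\rceil .$$

For $k\ge1$, let $\ell_k$ be the largest number $L2^{-i}$, with $i\ge 0$ an integer, that is at most $\rho(q_k)$. For large $N$ we have $\ell_k>\rho(q_k)/2$. The *cells of generation $k$* are the dyadic squares of side $\ell_k$. They form nested partitions of $D$, and $D$ is generation $0$.

To *inspect* a cell $C$ of generation $k$, take $n$ samples spaced $\ell_k/n$ apart along its lower edge. Call their average $Y(C)$, and set $Y(D)=0$. If the chain of cells containing $C$ is $D=C_0\supset\dots\supset C_k=C$, the *score* of $C$ is

$$\Sigma(C)=\sum_{j=1}^k\frac{\big(Y(C_j)-Y(C_{j-1})\big)_+^2}{2\omega_j\ln N}.$$

### B. Sampling and Path Planning

Initially only $D$ counts as inspected. A *leaf* is an inspected cell with no inspected child. Each epoch applies one rule:

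> For every current leaf $C$, inspect all its descendants in all generations $j$ with $q_j\le\tau+\Sigma(C)$.

The boundaries of all cells inspected so far, including those planned for this epoch, form a connected graph. This is because siblings are inspected together and their boundaries cover that of their parent. The vehicle follows a closed walk that traverses each edge twice, collecting the new samples on the way.

### C. Classification

After $R$ epochs, $x$ is labelled target if its cell $C$ of generation $K$ has been inspected and $Y(C)\ge\theta$. All other locations are labelled empty.

## IV. Illustrative Examples

Theorem 7 states that $L+T_R=N^{\tau_R+o(1)}$. In the following examples the noise variances are constant and $l_M=1$, so $N=L^2$ and $c=1/2$. They all satisfy the ordering $v_1>\dots>v_M$ assumed in [1].

**Two altitudes.** Let $l_1=L^{2-2t}$ with $1/2<t<1$, and let $v_1^2=w\in(1/2,1)$. The profile has mass $w$ at $t$ and mass $1-w$ at $1$. Formulas (2) and (3) give

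$$\tau_2=\tau_\infty=\max\Big\{t,\ 1-\big(\sqrt{aw}-\sqrt{(b-a)(1-w)}\big)_+^2\Big\}.$$

Two epochs therefore suffice. A polynomial saving over the exhaustive sweep is possible exactly when $b<a/(1-w)$.

**Three altitudes.** Let $(l_1,l_2,l_3)=(\sqrt L,2,1)$ and $(v_1^2,v_2^2,v_3^2)=(0.4,0.35,0.25)$. Take $a=3/4$, $\Delta=0$ and $\delta=p/100$. The profile has mass $0.4$ at $3/4$ and mass $0.6$ at $1$, so the same calculation gives $T_2=L^{3/2+o(1)}$. By Proposition 10, the first epoch of EMTS takes time $L^{2-o(1)}$. Every location waits that long for its label.

**Dyadic altitudes.** Let $L=2^M$, $l_m=2^{M-m}$ and $v_m^2\propto1+1/m$. The profile is uniform on $[1/2,1]$. With $a=1/2$, $\Delta=0$ and $\delta=p/100$, Theorem 8 gives

$$T_R=L^{1+1/R+o(1)}\qquad\text{for each finite }R.$$

The first epoch of EMTS takes at least $L^{23/16-o(1)}$, which exceeds the whole optimal three-epoch mission.

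## V. Analysis

We assume (A1)–(A4) throughout. All estimates are uniform in $x$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

### A. Analysis of GRS

Draw the noise for every cell in advance, so that $Y(C)$ is defined whether or not $C$ is inspected. Fix $x$, let $C_k$ be its cell of generation $k$, and put $X_k=Y(C_k)-Y(C_{k-1})$.

**Lemma 1 (*Tail of the score*).** For every fixed real $y$, we have $\mathbb P(\Sigma(C_K)\ge y)\le N^{-y+o(1)}$. Moreover, the variance of $Y(C_K)-f(x)$ is at most a fixed negative power of $N$ for large $N$.

*Proof.* Fix $k\ge1$, and let $\bar h^m$ be the average of $h^m$ over the sampling points of $C_k$. The form of the kernel gives

$$\operatorname{Var}(\bar h^m-h^m(x))\le \frac{2v_m^2\ell_k^2}{l_m^2},\qquad
\operatorname{Var}\bar h^m\le\frac{v_m^2}{n}\sum_{i\in\mathbb Z}\exp\Big(-\frac{i^2\ell_k^2}{2n^2l_m^2}\Big)\le v_m^2\Big(\frac1n+\frac{3l_m}{\ell_k}\Big).$$

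Both variances are also at most $4v_m^2$.

Let $F_k=\sum_{d_m<q_k}h^m(x)$. Apply the first bound to levels with $d_m<q_k-\epsilon$, and the second to levels with $d_m>q_k+\epsilon$. By (1) and $s_M^2/n\to0$,

$$\operatorname{Var}(Y(C_k)-F_k)\le4V_N([q_k-\epsilon,q_k+\epsilon])+o(1).$$

Since $\epsilon$ is arbitrary and $q_k$ is not an atom, this variance tends to zero. For $k=K$ we have $F_K=f(x)$, and the variance is at most $2N^{1-q_K}+s_M^2/n$. This proves the second claim.

The covariance matrix of $(X_k)$ therefore converges to the diagonal matrix with entries $\omega_k-\eta/K$. For large $N$ it is dominated by $\operatorname{diag}(\omega_k)$. Hence $\sum_kX_k^2/\omega_k$ is stochastically dominated by a $\chi^2_K$ variable, which gives the first claim. ∎

**Lemma 2 (*Mission time*).** GRS satisfies $L+\mathbb ET\le N^{\tau+\eta+o(1)}$.

*Proof.* Scores do not decrease along a chain of cells. So $C_j$ is inspected only if $\Sigma(C_K)\ge q_j-\tau$, which has probability at most $N^{\tau-q_j+o(1)}$.

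Generation $j$ has $(L/\ell_j)^2$ cells. An inspected one costs $n$ samples and at most $8\ell_j$ travel per epoch. The expected cost of generation $j\ge1$ is thus at most

$$(L/\ell_j)^2(n+8R\ell_j)\,N^{\tau-q_j+o(1)}\le 9Rn\,S(\ell_j)\,N^{\tau-q_j+o(1)}\le N^{\tau+\eta+o(1)}.$$

Sum over the $K$ generations and use $\tau>c$. ∎

**Lemma 3 (*Misclassification rate*).** If $\tau>\tau_R$ and $\eta$ is small enough, GRS errs at $x$ with probability $o(\delta)$.

*Proof.* First suppose $\Delta\ge N^{-o(1)}$. By Lemma 1, outside an event of probability $o(\delta)$,

$$|Y(C_K)-f(x)|\le\Delta,\qquad \Sigma(C_K)\le b+\eta .$$

An error then requires that $Y(C_K)\ge\theta$ and that $C_K$ is never inspected. We show that this is impossible for large $N$.

Let $k_r$ be the generation of the leaf containing $x$ after epoch $r$, with $k_0=0$, and suppose $k_R<K$. The sampling rule gives $q_{k_r+1}>\tau+\Sigma(C_{k_{r-1}})$. Set $t_r=q_{k_r}$ for $r<R$, and $t_R=1\ge q_{k_R}$. Then

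$$t_r\ge\tau-\eta+\Sigma(C_{k_{r-1}})\qquad(1\le r\le R). \tag{5}$$

Let $\mathcal J_r=\{k_{r-1}+1,\dots,k_r\}$ for $r<R$, and $\mathcal J_R=\{k_{R-1}+1,\dots,K\}$. Put

$$\Omega_r=\sum_{j\in\mathcal J_r}\omega_j,\qquad \lambda_r=\frac1{\theta\Omega_r}\sum_{j\in\mathcal J_r}(X_j)_+,$$

with $\lambda_r=0$ if $\mathcal J_r$ is empty. Then $\sum_r\lambda_r\Omega_r\ge Y(C_K)/\theta\ge1$. By Cauchy–Schwarz, $\theta^2\lambda_r^2\Omega_r/(2\ln N)$ is at most the contribution of $\mathcal J_r$ to the score.

The weights $w_r$ of these depths satisfy $w_r\le\Omega_r$ and $\sum_r(\Omega_r-w_r)=\eta$. Hence

$$\sum_r\lambda_r(\Omega_r-w_r)\le\Big(\eta\sum_r\lambda_r^2\Omega_r\Big)^{1/2}.$$

For large $N$, these facts and (5) give

$$\sum_r\lambda_rw_r\ge1-O(\sqrt\eta),\qquad E_R\le b+O(\eta),\qquad t_r-E_{r-1}\ge\tau-O(\eta),$$

with constants depending only on $a$ and $b$.

Divide $\lambda$ by $\sum_r\lambda_rw_r$. In the norm of $L^2(w)$ we now have $\|\lambda-1\|^2\le b/a-1+O(\sqrt\eta)$. Moving $\lambda$ a distance $O(\eta^{1/4})$ toward the constant $1$ gives an $R$-pattern. Its value in (2) is at least $\tau-O(\eta^{1/4})$. For small $\eta$ this exceeds $\tau_R$, a contradiction.

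It remains to treat $b=a$ with arbitrary $\Delta$. Let $p_0=\mathbb P(f(x)\ge\theta)$ and $\Delta'=\delta/(p_0\ln N)$. Then $N^{-o(1)}\le\Delta'\le1/\ln N$. GRS does not depend on the margin, so the argument above applies with $\Delta'$. Any remaining error requires $|f(x)-\theta|\le\Delta'$, which has probability $O(\Delta'\theta p_0)=o(\delta)$. ∎

### B. Analysis of Arbitrary Policies

We first show that a fast policy rarely approaches a typical location, and that it cannot learn the fine levels there from a distance.

**Lemma 4 (*Coverage*).** For every policy and every $\rho>0$,

$$\frac1{L^2}\int_D\mathbb P(\text{some sample lies within }\rho\text{ of }x)\,dx\le\frac{\pi(L+\mathbb ET)}{S(\rho)} .$$

*Proof.* There are at most $T$ samples, on a path of length at most $T$. The area within $\rho$ of them is at most $\min(\pi\rho^2T,\ 2\rho T+\pi\rho^2)$. For $\rho\le L$ this is at most $\pi(L+T)\min(\rho,\rho^2)$. For $\rho>L$ the claimed bound exceeds one. ∎

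Call two random elements *almost independent* if their joint law is within negligible total variation distance of the product of their laws.

Fix $x$, a depth $u$ and $\eta>0$. Let $H_u$ consist of the policy's private randomness and all observations that precede the first sample within $\rho(u-\eta)$ of $x$. If there is no such sample, $H_u$ is the whole record.

**Lemma 5 (*Distant samples do not reveal fine levels*).** Suppose the policy takes at most $N^{b+2}$ samples. Let $U'=(h^m(x))_{d_m\ge u}$ and $U''=(h^m(x))_{d_m<u}$. Then $(H_u,U'')$ is almost independent of $U'$.

*Proof.* Write

$$h^m(x')=h^m(x)\exp\Big(-\frac{\|x'-x\|^2}{2l_m^2}\Big)+\tilde h^m(x').$$

The residual fields $\tilde h^m$, the vector $U''$ and the private randomness are jointly independent of $U'$. Condition on them, and compare two values $y,y'$ of $U'$.

By (1), every level in $U'$ has $l_m\le N^{-\eta/2}\rho(u-\eta)$. The mean of any observation in $H_u$ therefore changes by at most $\|y-y'\|_1\exp(-N^\eta/2)$. By the chain rule and $s_m\ge1/N$, the relative entropy between the two laws of $H_u$ is at most

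$$N^{b+4}\exp(-N^\eta)\,\|y-y'\|_1^2 .$$

Apply Pinsker's inequality and average over independent copies $y,y'$ of $U'$. Since $\mathbb E\|y-y'\|_1\le2M\le2N$, the result is negligible. ∎

We next construct targets that are hard to find. A *test* consists of depths $u_1\le\dots\le u_{J-1}<1$, none of them an atom of $V$, and positive numbers $\lambda_1,\dots,\lambda_J$. Put $u_0=-\infty$, $u_J=\infty$ and $w_j=V([u_{j-1},u_j))$, and define $E_j$ as for patterns. We require that $\sum_j\lambda_jw_j=1$, and that either $E_J<b$ or $\lambda\equiv1$. By (A1), $w_J>0$.

Let $Z_j$ be the sum of $h^m(x)$ over levels with $d_m\in[u_{j-1},u_j)$. The $Z_j$ are independent, with variances $w_{j,N}\to w_j$. Put

$$z_j=\frac{\theta\lambda_jw_{j,N}}{\sum_i\lambda_iw_{i,N}},\qquad
\mathcal E=\Big\{f(x)\ge\theta+\Delta,\ \ |Z_j-z_j|\le\sqrt{\theta w_{j,N}}\ \text{ for all }j\Big\}.$$

**Lemma 6 (*Hard targets*).** For any test and fixed $\eta>0$, the following hold.

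(i) $\mathbb P(\mathcal E)=N^{-E_J+o(1)}$ and $\mathbb P(\mathcal E)\ge(2-o(1))\delta$.

(ii) If an event $B$ is almost independent of $(Z_r,\dots,Z_J)$ and $\mathbb P(B)\le N^{-E_{r-1}-\eta}$, then $\mathbb P(B\cap\mathcal E)=o(\mathbb P(\mathcal E))$.

(iii) Let $G$ be an event, and let $G^+$ be the part of $G$ on which $x$ is labelled target. If $(\mathbf 1_{G^+},Z_1,\dots,Z_{J-1})$ is almost independent of $Z_J$, then the error probability at $x$ is at least $\mathbb P(G\cap\mathcal E)$ minus a negligible term.

*Proof.* (i) In standard units, the window for $Z_j$ has center $\theta(\lambda_j\sqrt{w_j}+o(1))$ and half-width $\sqrt\theta$. Both the window and its top quarter thus have probability $N^{-a\lambda_j^2w_j+o(1)}$. A block with $w_{j,N}=0$ imposes no condition.

If every $Z_j$ lies in its top quarter, then $f(x)\ge\theta+\sqrt\theta/2\ge\theta+\Delta$ for large $N$. This proves the first claim, and also the second when $E_J<b$.

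If $\lambda\equiv1$, then $z_j=w_{j,N}\theta$. The variable $Z_j-w_{j,N}f(x)$ is independent of $f(x)$ and has variance at most $w_{j,N}$. Given $f(x)\ge\theta+\Delta$, we have $f(x)\le\theta+2$ with probability $1-o(1)$. Hence $\mathbb P(\mathcal E)=(1-o(1))p$, and $p\ge2\delta$.

(ii) Keep only the window conditions with $j\ge r$. Up to a negligible term,

$$\mathbb P(B\cap\mathcal E)\le\mathbb P(B)\,N^{-(E_J-E_{r-1})+o(1)}\le N^{-E_J-\eta+o(1)} .$$

(iii) Let $\xi=J\sqrt\theta+2$. Let $\mathcal E^-$ be the event that $(Z_1,\dots,Z_{J-1},Z_J+\xi)$ satisfies the conditions defining $\mathcal E$. On $\mathcal E^-$ we have $f(x)\le\theta-2$.

Since $z_J$ is of order $\theta$, we have $Z_J\ge\xi$ on $\mathcal E$ for large $N$. Lowering $Z_J$ by $\xi$ then increases its Gaussian density. By almost independence, $\mathbb P(G^+\cap\mathcal E)\le\mathbb P(G^+\cap\mathcal E^-)$ up to a negligible term. The events $G^+\cap\mathcal E^-$ and $(G\setminus G^+)\cap\mathcal E$ are disjoint, and each implies an error. ∎

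**Theorem 7 (*Optimal search time*).** Under (A1)–(A4), for every fixed $R\in\{1,2,\dots\}\cup\{\infty\}$,

$$L+T_R=N^{\tau_R+o(1)} .$$

The same holds if policies may sample only at fidelity $M$.

*Proof.* **Upper bound.** For finite $R$, apply Lemmas 2 and 3 with $\tau-\tau_R$ and $\eta$ arbitrarily small.

For $R\ge2$, every $R$-pattern has an $r<R$ with $E_r-E_{r-1}\le b/(R-1)$. Together with (4), this gives $\tau_R\le\tau_\infty+b/(R-1)$. The upper bound for unlimited replanning follows by taking $R$ large.

**Truncation.** For the lower bound, suppose that along a subsequence there are admissible policies with $L+\mathbb ET\le N^\tau$, where $\tau<\tau_R\le1$. Stop each policy, with arbitrary labels, just before any epoch that would bring the number of samples above $N^{b+2}$. By Markov's inequality this happens with probability at most $N^{-b-1}$. The stopped policy has error probability at most $(1+o(1))\delta$, and Lemma 5 applies to it.

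**Choice of a test.** Let $R$ be finite, and take an $R$-pattern whose value exceeds $\tau$. If $b=a$, then $\lambda_r=1$ whenever $w_r>0$, and we set $\lambda\equiv1$. If $b>a$, replace $\lambda$ by $(1-\epsilon)\lambda+\epsilon$ for a small $\epsilon>0$. This makes $\lambda$ positive and $E_R<b$.

Now put $J=R+1$, $u_r=t_r-\epsilon'$ for $r\le R$, and $\lambda_{R+1}=\lambda_R$. Choose $\epsilon'>0$ so that no $u_r$ is an atom, and rescale $\lambda$ to restore $\sum_j\lambda_jw_j=1$. As $\epsilon'\downarrow0$, the first $R-1$ weights and the sum of the last two converge to the weights of the pattern. For small $\epsilon'$ we obtain a test and an $\eta>0$ with

$$\tau\le u_r-E_{r-1}-3\eta\qquad(1\le r\le J-1). \tag{6}$$

**Choice of a location.** Let $A_r$ be the event that some sample lies within $\rho(u_r-\eta)$ of $x$. By Lemma 4 and (6), the average of $\mathbb P(A_r)$ over $D$ is at most $\pi N^{-E_{r-1}-2\eta}$. So all but a fraction $o(1)$ of locations satisfy

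$$\mathbb P(A_r)\le N^{-E_{r-1}-\eta}\qquad(1\le r\le J-1).$$

Fix such an $x$.

**The epochs stay away from $x$.** Let $G_r$ be the event that, for each $j\le r$, epoch $j$ has no sample within $\rho(u_j-\eta)$ of $x$. Put $B_r=G_{r-1}\setminus G_r\subset A_r$.

The event $B_1$ depends only on the private randomness. For $r\ge2$, the record $H_{u_{r-1}}$ determines $B_r$. Indeed, the radii do not increase, so if this record is cut during the first $r-1$ epochs, then $G_{r-1}$ fails. Otherwise the record determines the plans of epochs $1,\dots,r$.

Lemmas 5 and 6(ii) give $\mathbb P(B_r\cap\mathcal E)=o(\mathbb P(\mathcal E))$ for each $r$. By Lemma 6(i),

$$\mathbb P(G_R\cap\mathcal E)\ge(2-o(1))\delta .$$

The record $H_{u_R}$ determines $G_R$ and, on that event, the label of $x$. By Lemmas 5 and 6(iii), the error probability at $x$ is at least $(2-o(1))\delta$. This is a contradiction.

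**Unlimited replanning.** Choose $t$ with $\tau<t-I(t)$, and a 2-pattern attaining $I(t)$. Perturb it as above, without splitting the last block. This gives a test with $J=2$ that satisfies (6). Choose $x$ as before. The record $H_{u_1}$ determines $A_1$, so $A_1$ is almost independent of $Z_2$.

Here we need a stronger bound than (6) alone supplies. The first energy of the perturbed test is arbitrarily close to $I(t)$, so we may also arrange $\tau\le u_1-E_1-3\eta$. Lemma 4 then lets us choose $x$ with $\mathbb P(A_1)\le N^{-E_1-\eta}$. Apply Lemma 6(ii) with $B=A_1$ and $r=2$. The record $H_{u_1}$ also determines the label on $A_1^c$, so Lemma 6(iii) with $G=A_1^c$ gives the same contradiction. ∎

### C. Analysis of Scale-Invariant Fields

**Theorem 8 (*Explicit exponents*).** Let $V$ be uniform on $[c,1]$, where $\kappa=1-c>0$. For finite $R$, the number $\tau_R-c$ is the maximum of $y_0^2$ over $y_0,\dots,y_R\ge0$ satisfying

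$$\sum_{r=0}^{R-1}y_r^2\le\kappa,\qquad\sum_{r=1}^{R}y_r^2\le b,\qquad\sum_{r=1}^Ry_{r-1}y_r\ge\sqrt{a\kappa}. \tag{7}$$

Moreover:

(i) If $b=a$, then $\tau_R=c+\kappa\big/\sum_{r=0}^{R-1}(a/\kappa)^r$.

(ii) If $b>a$ and $R\ge2$, then every maximizer makes all three constraints tight and is a catenary, $y_r=A\cosh(\nu r-\phi)$ with $A,\nu>0$.

(iii) $\tau_\infty=c+\tfrac12\big(\kappa-b+\sqrt{(\kappa+b)^2-4a\kappa}\big)$.

*Proof.* Given a feasible $y$, increase $y_0$ until the first constraint is tight. Put

$$t_r=c+\sum_{j<r}y_j^2,\qquad \lambda_r=\sqrt{\kappa/a}\;\frac{y_r}{y_{r-1}}, \tag{8}$$

with $\lambda_r=0$ if $y_{r-1}=0$. Then $w_r=y_{r-1}^2/\kappa$, so $\sum_r\lambda_rw_r\ge1$ and $a\lambda_r^2w_r\le y_r^2$. Scaling $\lambda$ down gives a pattern of value at least $c+y_0^2$.

Conversely, take a pattern of value $\tau\ge c$. View $\lambda$ as a step function on $[c,1]$, extended by zero, and put $E(t)=(a/\kappa)\int_c^t\lambda^2$. For a parameter $\tau'\ge c$, define the nondecreasing sequence

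$$t'_0=c,\qquad t'_r=\tau'+E(t'_{r-1}).$$

At $\tau'=\tau$, induction gives $t'_r\le t_r$ for $r\le R$. At $\tau'=1$ we have $t'_R\ge1$. By continuity, some $\tau'\ge\tau$ gives $t'_R=1$.

For that value set $y_r^2=t'_{r+1}-t'_r$. Then $y_0^2=\tau'-c$, and $y_r^2=E(t'_r)-E(t'_{r-1})$ for $r\ge1$. The first two constraints follow. Cauchy–Schwarz on each interval $[t'_{r-1},t'_r]$ gives

$$\kappa=\int_c^1\lambda\le\sqrt{\kappa/a}\,\sum_{r=1}^Ry_{r-1}y_r,$$

which is the third.

(i) When $b=a$, (7) forces equality in Cauchy–Schwarz. Thus the first constraint is tight and $y_r^2=(a/\kappa)y_{r-1}^2$.

(ii) The program is convex in the variables $y_r^2$. A geometric sequence whose first two sums in (7) are slightly below $\kappa$ and $b$ is strictly feasible. Hence there are multipliers $\alpha,\beta,\gamma\ge0$, satisfying complementary slackness, for which a maximizer also maximizes

$$y_0^2-\alpha\sum_{r=0}^{R-1}y_r^2-\beta\sum_{r=1}^Ry_r^2+2\gamma\sum_{r=1}^Ry_{r-1}y_r$$

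over $y\ge0$.

If $\gamma=0$, then $y$ is optimal without the third constraint. This forces $y_0^2=\kappa$ and $y_1=\dots=y_{R-1}=0$, which violates that constraint. So $\gamma>0$. Raising a zero coordinate adjacent to a positive one would then increase the displayed function, so every $y_r$ is positive.

Put $\mu=(\alpha+\beta)/\gamma$. Stationarity gives

$$\alpha=1+\gamma\frac{y_1}{y_0},\qquad\beta=\gamma\frac{y_{R-1}}{y_R},\qquad y_{r-1}+y_{r+1}=\mu y_r\quad(0<r<R).$$

All multipliers are positive, so all constraints are tight.

Extend the recurrence by $y_{-1}=\mu y_0-y_1$. The quantity $Q=y_{r-1}y_{r+1}-y_r^2$ does not depend on $r$, and

$$\sum_{r=0}^{R-1}\frac{Q}{y_ry_{r+1}}=\frac{y_{-1}}{y_0}-\frac{y_{R-1}}{y_R}=\frac1\gamma .$$

Thus $Q>0$, and $\mu y_1\ge2\sqrt{y_0y_2}>2y_1$. Write $\mu=2\cosh\nu$ and $y_r=A_+e^{\nu r}+A_-e^{-\nu r}$. Since $Q=4A_+A_-\sinh^2\nu$, both coefficients are positive.

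(iii) By (3), $\tau_\infty-c$ is the maximum over $W\in[0,1]$ of

$$\kappa W-\big(\sqrt{aW}-\sqrt{(b-a)(1-W)}\big)_+^2 .$$

This function increases on the initial interval where the bracket is negative. Dropping the positive part therefore leaves the maximum unchanged. What remains is a quadratic form in the unit vector $(\sqrt W,\sqrt{1-W})$. Its matrix has nonnegative off-diagonal entries, trace $\kappa-b$ and determinant $-\kappa(b-a)$. The maximum is its larger eigenvalue. ∎

### D. Analysis of Region Elimination and of EMTS

GRS uses different resolutions in different places within one epoch. We now show that a common preset resolution can be polynomially worse.

A *lattice policy* has depths $c<g_1\le\dots\le g_R$ that do not depend on $N$. After any epoch it may label locations irrevocably, by any rule. Epoch $r$ samples only points of $\rho(g_r)\mathbb Z^2\cap D$, with any fidelities and multiplicities. It must sample within $2\rho(g_r)$ of every location that is still unlabelled.

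**Theorem 9 (*Cost of a common resolution*).** Let $V$ be uniform on $[c,1]$ with $c<1$. Let $b>a$ and $3\le R<\infty$. There is an $\epsilon>0$, depending only on $a,b,c,R$, such that every sequence of admissible lattice policies has $\mathbb ET\ge N^{\tau_R+\epsilon}$ for large $N$.

*Proof.* Suppose $L+\mathbb ET\le N^\tau$ along a subsequence, with $\tau<1$. Put $g_0=c$ and $g_{R+1}=\infty$. We claim that

$$g_r\le\tau+I(g_{r-1})\qquad\text{whenever }1\le r\le R+1\text{ and }g_{r-1}<1. \tag{9}$$

For $r=1$ this follows from Lemma 4, since the first epoch covers the floor.

Suppose (9) fails for some $r\ge2$. The function $I$ is continuous. The perturbation in the proof of Theorem 7 therefore gives a test with $J=2$ and an $\eta>0$ such that

$$u_1-\eta>g_{r-1},\qquad \tau\le g_r-E_1-2\eta .$$

Truncate the policy as in that proof, labelling all remaining locations when it is stopped. Let $B$ be the event that $x$ is unlabelled after epoch $r-1$. For $r=R+1$ it is empty. For $r\le R$, Lemma 4 applied to the original policy bounds the average of $\mathbb P(B)$ by $4\pi N^{\tau-g_r}$.

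Hence all but a fraction $o(1)$ of locations have $\mathbb P(B)\le N^{-E_1-\eta}$. By (1), all but a fraction $o(1)$ are farther than $\rho(u_1-\eta)$ from the first $r-1$ lattices. For an $x$ with both properties, $H_{u_1}$ determines $B$ and the label on $B^c$. Lemmas 5 and 6, with $G=B^c$, give error probability at least $(2-o(1))\delta$. This contradiction proves (9).

Now take the pattern (8) built from a maximizer in Theorem 8(ii). Its weights are positive, its $\lambda_r$ are strictly increasing, and $t_r=\tau_R+E_{r-1}$. Since $R-1\ge2$, inequality (4) is strict at $r=R-1$.

Define $\bar g_0=c$ and $\bar g_r=\tau+I(\bar g_{r-1})$. The function $I$ is nondecreasing. At $\tau=\tau_R$, induction with (4) gives $\bar g_r\le t_r$, and

$$\bar g_R\le\tau_R+I(t_{R-1})<\tau_R+E_{R-1}=1 .$$

By continuity, $\bar g_R<1$ still holds at $\tau=\tau_R+2\epsilon$ for some $\epsilon>0$. For this $\tau$, (9) gives $g_R\le\bar g_R<1$. Then (9) fails at $r=R+1$, a contradiction. Thus $L+\mathbb ET>N^{\tau_R+2\epsilon}$ for large $N$, and the theorem follows because $\tau_R\ge c$. ∎

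The last result uses only two features of EMTS. Its first epoch continues until the posterior variance is at most $9/16$ throughout $D$, and it labels locations only at the end of an epoch.

**Proposition 10 (*First epoch of EMTS*).** Let $t\in[c,1]$ satisfy $V([c,t])<7/16$. The duration $T^{(1)}$ of the first epoch of EMTS satisfies $L+T^{(1)}\ge N^{t-o(1)}$.

*Proof.* The first epoch is a fixed design. Suppose $L+T^{(1)}\le N^{t-2\eta}$ along a subsequence, for some $\eta>0$. By Lemma 4, some $x$ is farther than $\rho(t-\eta)$ from all its samples. Let $Z=\sum_{d_m\ge t}h^m(x)$. By Lemma 5, $Z$ is almost independent of the pair formed by the observations and $f(x)-Z$.

These variables are jointly Gaussian, so the conditional variance of $Z$ given that pair is $(1-o(1))\operatorname{Var}Z$. Otherwise $Z$ and its conditional mean would have correlation bounded away from zero along a subsequence, contradicting almost independence. Hence the posterior variance of $f(x)$ is at least $(1-o(1))\operatorname{Var}Z$. But

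$$\liminf\operatorname{Var}Z\ge V((t,1])>9/16,$$

so the epoch cannot have ended. ∎

## VI. Conclusions and Future Directions

Under (A1)–(A4), we determined the optimal time exponent for finding rare targets with any fixed number of epochs, and with unlimited replanning. The polynomial savings come from the multiscale structure of the field and from replanning, and they are all available at the lowest altitude. The epoch schedule of EMTS can forfeit all of them.

The result has three limits. It does not resolve factors $N^{o(1)}$, where altitude may still give large practical gains. It does not address the conjecture in [1] about small gaps on a fixed floor. It also concerns expected time and error under the prior, and an empty label from GRS need not carry the posterior certificate that EMTS provides. Natural next problems are the exponents for hard deadlines, for posterior certificates, and for zero margin when $b>a$.

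## References

[1] L. Wei, X. Tan, and V. Srivastava, "Expedited multi-target search with guaranteed performance via multi-fidelity Gaussian processes," arXiv:2005.08434, 2020.

[2] M. C. Kennedy and A. O'Hagan, "Predicting the output from a complex computer code when fast approximations are available," *Biometrika*, vol. 87, 2000.

[3] A. Gotovos, N. Casati, G. Hitz, and A. Krause, "Active learning for level set estimation," *IJCAI*, 2013.

[4] S. Shekhar and T. Javidi, "Multiscale Gaussian process level set estimation," arXiv:1902.09682, 2019.

[5] B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, and L. Jain, "Nearly optimal algorithms for level set estimation," arXiv:2111.01768, 2021.

[6] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Information Theory*, vol. 57, 2011.

[7] G. Blanchard and D. Geman, "Hierarchical testing designs for pattern recognition," *Annals of Statistics*, vol. 33, 2005.

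[8] D. Gerbner and M. Vizer, "Rounds in a combinatorial search problem," arXiv:1611.10133, 2016.

[9] S. Brânzei and J. Li, "The query complexity of local search and Brouwer in rounds," arXiv:2101.00061.

[10] Z. Li and J. Scarlett, "Gaussian process bandit optimization with few batches," *AISTATS*, 2022.

[11] L. Addario-Berry and P. Maillard, "The algorithmic hardness threshold for continuous random energy models," *Mathematical Statistics and Learning*, vol. 2.

[12] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Information Theory*, vol. 13, 1967.

[13] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," arXiv:1706.00090, 2017.
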